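# Optimal Coupling of the Projections in Randomly-Projected Linear Discriminant Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of randomly-projected linear discriminants are built from independent projections, although nothing in the method requires independence. We ask how good such an ensemble can be when the joint law of its projections is free, and answer exactly in the regime where the data dimension $p$ and the projection dimension $d$ grow proportionally. We first show that the covariance of two members depends asymptotically on their subspaces only through one trace. We then optimize jointly over rotation-invariant couplings of $M$ asymptotically distinct members and over all rules for combining their discriminants. If $M\ge p^2/(d(p-d))$, it is optimal to place the subspaces at the vertices of a regular simplex and to average. This ensemble performs like $1+(M-1)/\gamma$ independent members, where $\gamma\in(0,1)$ is an explicit function of the sample covariance spectrum. We also find the optimum for every smaller $M$.

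**Keywords:** linear discriminant analysis, random projection, classification ensembles, variance reduction, fusion frames, random matrix theory

## 1. Introduction

Linear Discriminant Analysis (LDA) inverts a sample covariance matrix, which is impossible when there are more features than samples. One remedy is to fit LDA in several random subspaces and average the resulting randomly-projected LDA (RP-LDA) discriminants (Durrant and Kabán, 2015). With infinitely many members, this average behaves like ridge-regularized LDA (Niyazi et al., 2020; see also LeJeune et al., 2024). Every member costs a matrix inversion, so it matters how close $M$ members can come to that limit.

Niyazi et al. (2024) settle this for independent projections. They show that the $M$ discriminants are asymptotically equicorrelated Gaussians, that their average has excess variance proportional to $1/M$, and that no other combination of them does better. Patil and LeJeune (2024) obtain a similar $1/M$ law for independent sketches in ridge regression. These analyses take independence as given. Yet the projections can be made dependent without changing the law of any single member. What is the optimal ensemble when the coupling is chosen along with the combining rule?

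The closest results on dependent members concern regression. LeJeune et al. (2020) compute the interaction of least-squares fits on overlapping subsets of isotropic features. Ruben and Pehlevan (2023) derive implicit risk equations for general linear masks and solve them for subsets of equicorrelated features. In both works the interaction is a rational function of the number of shared features, which anticipates our covariance formula. Neither optimizes over arrangements of subspaces. In kernel approximation, orthogonal and simplex couplings of random vectors are known to reduce variance (Yu et al., 2016; Reid et al., 2023).

We also draw on the geometry of subspaces. Simplices of subspaces go back to Conway et al. (1996), and Kutyniok et al. (2009) prove their optimality for linear reconstruction under erasures. With equal weights, the optimality of a simplex for convex increasing potentials is classical (see Cohn and Kumar, 2007). Kruglyak et al. (2002) determine when $M$ projectors can sum to a multiple of the identity. Our problem needs more, because the best rule may use negative weights and because a simplex need not exist.

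Our findings are as follows.

- For any two subspaces under a common random rotation, the covariance of their discriminants is asymptotically an explicit function of the trace of the product of their projectors.
- The optimal coupled ensemble performs like $M^*$ independent members, with $M^*$ explicit for every $M$ and $d/p$. Equal weights attain the optimum, and neither signed weights nor nonlinear rules improve on it.
- Once $M\ge p^2/(d(p-d))$, we have $M^*=1+(M-1)/\gamma$. For linear rules with bounded total absolute weight, the gain $1/\gamma$ remains sharp as $M\to\infty$ with $M=o(p)$.

Section 2 defines coupled ensembles, Section 3 states the results, Section 4 gives practical constructions, and Section 5 discusses limitations. The proofs are in the appendices.

We write $\tau(\cdot)=\frac1p\operatorname{tr}(\cdot)$, and $\|\cdot\|$ for the Euclidean or spectral norm. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T$. The entrywise product is $\circ$, the semidefinite order is $\succeq$, and $\Phi$ is the standard Gaussian distribution function. All projectors are orthogonal.

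## 2. Problem Formulation

### 2.1 Classification Setting

A test point $x\in\mathbb R^p$ belongs to class $\mathcal C_i$ with fixed probability $\pi_i>0$, and then $x\sim\mathcal N(\mu_i,\Sigma)$, $i=0,1$. A training set of size $n$ supplies sample means $\hat\mu_i$, class frequencies $\hat\pi_i$, and a pooled sample covariance $\hat\Sigma$. We condition on the training set throughout, and put $\hat\mu=\hat\mu_1-\hat\mu_0$ and $\bar\mu=(\hat\mu_0+\hat\mu_1)/2$.

A projection $R_k\in\mathbb R^{d\times p}$ gives the discriminant
$$W_k(x)=\hat\mu^TX_k(x-\bar\mu)+\ln\frac{\hat\pi_1}{\hat\pi_0},\qquad X_k=R_k^T(R_k\hat\Sigma R_k^T)^{-1}R_k .$$
It depends on $R_k$ only through the projector $P_k$ onto its row space. Given the projections and the class $\mathcal C_i$, the vector $W=(W_1,\dots,W_M)^T$ has law $\mathcal N(\zeta_i,\Pi)$, where
$$\zeta_{ik}=W_k(\mu_i),\qquad \Pi_{jk}=\hat\mu^TX_j\Sigma X_k\hat\mu .$$

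### 2.2 Coupled Ensembles

**Definition 1** A *design* is a tuple $(P_1^0,\dots,P_M^0)$ of rank-$d$ projectors on $\mathbb R^p$. Its ensemble uses $P_k=UP_k^0U^T$, where $U$ is a single Haar-distributed rotation. With $\alpha=d/p$, its *overlap matrix* $\rho$ has entries
$$\rho_{jk}=\frac{\tau(P_jP_k)-\alpha^2}{\alpha(1-\alpha)} .$$

The overlap matrix is a correlation matrix, since it is the normalized Gram matrix of the $P_k-\alpha I$. Each member has exactly the law of an RP-LDA discriminant with a Gaussian projection.

Every rotation-invariant coupling is a mixture of designs. This includes independent sampling, for which $\rho\to I$ when $M$ is fixed. Rotating the design is also equivalent to rotating the data. Our lower bounds therefore hold for any data-independent scheme, including sparse projections and feature subsets, for most orientations of the problem.

## 3. Asymptotic Insights

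We let $p\to\infty$ and assume that, for a fixed $\kappa>0$:

(a) $\kappa\le\alpha\le1-\kappa$.

(b) $\|\hat\Sigma\|\le1/\kappa$, and at least $(1+\kappa)d$ eigenvalues of $\hat\Sigma$ are at least $\kappa$.

(c) $\kappa I\preceq\Sigma\preceq I/\kappa$, $\ \kappa\le\|\hat\mu\|\le1/\kappa$, and $\|\mu_i-\bar\mu\|\le1/\kappa$.

(d) $\tau(\hat\Sigma^2)-\tau(\hat\Sigma)^2\ge\kappa$.

**Remark 2** The training set need not be Gaussian. In the Gaussian growth regime of Niyazi et al. (2024), these conditions hold almost surely for large $p$ and small $\kappa$. There $\hat\Sigma=\Sigma^{1/2}ZZ^T\Sigma^{1/2}/(n-2)$ with $Z$ standard Gaussian, and (b) follows from the usual singular value bounds for $Z$ and for its first $\lceil(1+\kappa)d\rceil$ rows. Condition (c) follows from concentration of Gaussian norms, and (d) from $\tau(\hat\Sigma^2)=\tau(\Sigma^2)+\frac pn\tau(\Sigma)^2+o(1)$.

Put $G=(\hat\Sigma+\lambda I)^{-1}$ and $H=\hat\Sigma G$, where $\lambda>0$ solves $\operatorname{tr}H=d$. The benefit of coupling is governed by
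$$\gamma=\frac{\tau(H^2)-\alpha^2}{\alpha(1-\alpha)} .\tag{1}$$
Conditions (a) and (b) give $\kappa^2\le\lambda\le\kappa^{-2}$. Hence $\gamma$ is bounded away from $0$ by (d). It is bounded away from $1$ because $\alpha(1-\alpha)(1-\gamma)=\tau(H(I-H))$. Define also
$$m_i=\hat\mu^TG(\mu_i-\bar\mu)+\ln\frac{\hat\pi_1}{\hat\pi_0},\qquad \sigma_\infty^2=\hat\mu^TG\Sigma G\hat\mu,\qquad v=\frac{\lambda^2\|G\hat\mu\|^2\,\tau(G\Sigma G)}{\alpha(1-\alpha)(1-\gamma)} .$$
The average of $N$ independent members has asymptotic class means $m_i$ and variance
$$\sigma^2(N)=\sigma_\infty^2+v/N$$
(Niyazi et al., 2024, Corollary 6 and Appendix E.1). We use this notation for all real $N>0$.

### 3.1 Joint Discriminant Statistics

Two subspaces have $d$ principal angles, and $X_k$ is a nonlinear function of $P_k$. Nevertheless, only the overlap matters. Let
$$h(r)=\frac{(1-\gamma)r}{1-\gamma r},\qquad K_{jk}=h(\rho_{jk}).$$

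**Theorem 3** *(Joint statistics of coupled discriminants) Under (a) to (d), for every design and all $i,j,k$,*
$$\mathbb E\,\zeta_{ik}=m_i+O(1/p),\qquad \mathbb E\,\Pi_{jk}=\sigma_\infty^2+vK_{jk}+O(1/p),$$
*and $\zeta_{ik}$ and $\Pi_{jk}$ have variance $O(1/p)$. The constants depend only on $\kappa$.*

**Proof** See Appendix A. ■

### 3.2 Attainable Overlaps

Theorem 3 rewards negative overlaps, so we next determine how negative they can be. For $M\ge2$, let
$$\alpha_0=0,\qquad \alpha_{j+1}=\phi(\alpha_j),\qquad \phi(a)=\frac1{M(1-a)},$$
stopping if the value $1/2$ is reached. This happens for $M=2,3$. For $M\ge4$, the sequence increases to the smaller root of $Ma(1-a)=1$. Consider the closed set
$$\mathcal A_M=\{\alpha_j\}_j\cup\{1-\alpha_j\}_j\cup\{a: Ma(1-a)\ge1\}.$$
Let $s\le\alpha\le t$ be its nearest points on either side of $\alpha$, and put
$$\beta=\frac{(\alpha-s)(t-\alpha)}{\alpha(1-\alpha)}\in[0,1),\qquad \rho^*=\frac{M\beta-1}{M-1}.$$

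**Theorem 4** *(Sharp constraint on the overlaps) Every design satisfies $\rho\succeq\beta J$. Conversely, under (a) and for fixed $M$, there are designs with $\rho_{jk}=\rho^*+o(1)$ for all $j\ne k$.*

**Proof** See Appendix B. ■

Up to the factor $M$, the set $\mathcal A_M$ is that of Kruglyak et al. (2002). The equal-weight bound $\mathbf 1^T\rho\mathbf 1\ge\beta M^2$ can be deduced from their theorem and the structure of frame potential minimizers (Massey et al., 2010; see also Dykema et al., 2019). Theorem 4 extends it to weights of arbitrary size and sign.

### 3.3 Asymptotically Optimal Coupled Ensemble

Let $\varepsilon_{\rm opt}$ be the least misclassification probability among rules that see $x$ only through $W(x)$. The rule may be nonlinear, and may depend on the training set, the projections, and the true class parameters.

Let $\varepsilon_{\rm MAP}(N)$ be the Bayes error between the laws $\mathcal N(m_i,\sigma^2(N))$ with priors $\pi_i$. For integer $N$, this is the asymptotic error of the optimal ensemble of $N$ independent members (Niyazi et al., 2024, Theorem 10). Define $M^*$ by
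$$\frac1{M^*}=\frac1M+\frac{M-1}M\,h(\rho^*).\tag{2}$$

**Theorem 5** *(Optimal coupling and combining rule) Assume (a) to (d), and fix $M\ge2$ and $\delta>0$.*

*(i) Every sequence of designs with $\rho_{jk}\le1-\delta$ for $j\neq k$ satisfies*
$$\varepsilon_{\rm opt}\ge\varepsilon_{\rm MAP}(M^*)-o_P(1).$$

*(ii) For the designs constructed in Theorem 4, thresholding the average $\frac1M\sum_kW_k$ achieves error $\varepsilon_{\rm MAP}(M^*)+o_P(1)$.*

**Proof** See Appendices C.1 and C.2. ■

For $\alpha\le1/2$, the answer has three regimes. For $\alpha>1/2$, replace $\alpha$ by $1-\alpha$ and each subspace by its orthogonal complement.

| Ensemble size | Optimal design | Equivalent independent size $M^*$ |
|---|---|---|
| $M\le\frac1\alpha$ | Mutually orthogonal subspaces | $M\,\frac{1-(1-\gamma)\alpha}{1-(1-\gamma)M\alpha}$ |
| $\frac1\alpha<M<\frac1{\alpha(1-\alpha)}$ | Direct sum of at most two simplices | Given by (2) |
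| $M\ge\frac1{\alpha(1-\alpha)}$ | Simplex, $\rho_{jk}=-\frac1{M-1}$ | $1+\frac{M-1}\gamma$ |

For linear rules, we can drop the separation condition and let $M$ grow. Let
$$\bar\varepsilon(N)=\pi_0\Phi\big(m_0/\sigma(N)\big)+\pi_1\Phi\big(-m_1/\sigma(N)\big)$$
be the asymptotic error of the average of $N$ independent members with threshold zero.

**Theorem 6** *(Growing ensembles) Assume (a) to (d). Take any $M\ge2$, any design, and real weights $c$, not depending on $U$, with $\sum_kc_k=1$ and $\sum_k|c_k|\le C_0$. The error $\varepsilon_c$ of the rule $\sum_kc_kW_k>0$ satisfies*
$$\mathbb E\,\varepsilon_c=\bar\varepsilon(N_c)+O(1/p),\qquad N_c:=\frac1{c^TKc}\le M^*\le 1+\frac{M-1}{\gamma},$$
*with a constant depending only on $\kappa$ and $C_0$. If $M\to\infty$ and $M=o(p)$, some designs achieve $N_c=(1+o(1))M/\gamma$ with equal weights.*

**Proof** See Appendix C.3. ■

The expansion $h(r)=(1-\gamma)\sum_{l\ge1}\gamma^{l-1}r^l$ explains the factor $\gamma$. A simplex cancels the linear term, which carries a fraction $1-\gamma$ of each member's excess variance. The theorem shows that the remainder cannot be made to decay faster than under independent sampling, to leading order.

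## 4. From Theory to Practice

### 4.1 Explicit Designs

Suppose there is a balanced incomplete block design with $M$ points and $p$ blocks, each point lying in $d$ blocks. Rotate the data once, and give member $k$ the coordinates whose blocks contain $k$. The overlaps are equal and $\sum_kP_k=M\alpha I$, so $\rho_{jk}=-1/(M-1)$ exactly.

If $d$ divides $p$ and $p/d$ divides $M$, a simpler option is to cut independent Haar matrices into groups of $d$ rows. By Theorem 3, this is worth $M(\alpha+(1-\alpha)/\gamma)\ge(1-\alpha)M^*$ independent members.

Subsets of one rotated basis do not always suffice. For $M=3$ and $d=p/2$, the optimum is $P_k^0=u_ku_k^T\otimes I_d$, with unit vectors $u_k\in\mathbb R^2$ at angles of $120^\circ$. Its overlaps are $-1/2$. A sum of commuting projectors has integer eigenvalues, which here forces an average overlap of at least $-1/3$. This is the gap between quantum and classical correlations studied by Dykema et al. (2019). At $\gamma=1/2$, the average of three members is worth $5$ independent members under the optimal design, and at most $4.2$ under a commuting one.

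### 4.2 Tuning the Ensemble Size

Formula (1) uses only the training data. If a tuning procedure calls for $N$ independent members, then $\lceil1+\gamma(N-1)\rceil$ coupled members asymptotically suffice, provided this number is at least $p^2/(d(p-d))$.

For Gaussian training data with $\Sigma=I$, the Marchenko–Pastur equation gives $\lambda=(p/d-1)(1-d/n)$ in the limit. Differentiating, and using $\operatorname{tr}H(I-H)=-\lambda\,\partial_\lambda\operatorname{tr}H$, yields
$$\gamma=\frac{d(p-d)}{np-d^2}+o(1).$$
This is unaffected by rescaling $\Sigma$ or by a rank-one perturbation. At the dimensions of the synthetic experiment of Niyazi et al. (2024), namely $n=100$, $p=1000$ and $d=49$, it gives $\gamma\approx0.48$. The prediction is that about 100 coupled members can replace their 200 independent ones.

## 5. Conclusion and Limitations

We determined the asymptotically optimal RP-LDA ensemble when both the coupling and the combining rule are free. Coupling can multiply the effective size of a large ensemble by $1/\gamma$, and by no more.

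The analysis assumes a Gaussian test point and data-independent projections of a common dimension. The bound for arbitrary rules requires fixed $M$ and members whose overlaps stay away from $1$. Without these conditions, we prove it only for the linear rules of Theorem 6. The general construction in Appendix B.3 may need very large $p$, so the designs of Section 4.1 are preferable in practice. The numbers in Section 4 are evaluations of asymptotic formulas, not simulations.

## Appendix A. Joint Discriminant Statistics

This appendix proves Theorem 3 by integration by parts on the rotation group, known as the Schwinger–Dyson method (Anderson et al., 2010). Write $A=\hat\Sigma$ and $\langle Z\rangle=\mathbb E\,\tau(Z)$. The symbol $\approx$ means equality up to $O(1/p)$ in spectral norm.

### A.1 Preliminaries

**Moments.** Realize the range of $P_k$ as the row space of a standard Gaussian $d\times p$ matrix $R$. By (b),
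$$\|X_k\|\le\kappa^{-1}\|R\|^2\|\tilde R^\dagger\|^2,$$
where $\tilde R$ is the restriction of $R$ to the top $r=\lceil(1+\kappa)d\rceil$ eigenvectors of $A$. It is a standard Gaussian $d\times r$ matrix. For $r-d\ge4$ and $y\ge1$,
$$\mathbb P\Big(\|\tilde R^\dagger\|\ge\frac{\mathrm e\sqrt r}{r-d+1}\,y\Big)\le y^{-(r-d)}$$
(Halko et al., 2011, Proposition 10.4). Since $\|R\|/\sqrt p$ has bounded moments, every fixed moment of $\|X_k\|$ is $O(1)$ for large $p$.

We may assume $A\succ0$, so that all functions below are smooth in $U$. Indeed, our constants are uniform for $A+\epsilon I$ as $\epsilon\downarrow0$, and dominated convergence applies.

**An identity.** Define the symmetric matrix $F_k$ by $X_k=G+\lambda GF_kG$, and put
$$D=H-\alpha I,\qquad T_k=\frac{P_k-\alpha I}{\alpha(1-\alpha)},\qquad N_k=I-DF_k .$$
Then $\tau(D)=0$ and $\tau(D^2)=\gamma\alpha(1-\alpha)$. We claim that
$$F_k=T_kN_k.\tag{3}$$
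For any vector $b$, let $w=X_kb$, $u=b-Aw$ and $y=\lambda Gb$. Since $\lambda G=I-H$, we have $\lambda w=y+(I-H)F_ky$ and $u=y-HF_ky$. Thus
$$\lambda w-u=F_ky,\qquad \alpha\lambda w+(1-\alpha)u=N_ky.$$
Because $P_kw=w$ and $P_ku=0$, the matrix $T_k$ maps the second vector to the first. This proves (3), which also gives $F_k=(T_k^{-1}+D)^{-1}$.

**Derivatives.** For antisymmetric $\Xi$, let $\partial$ denote the derivative at $\epsilon=0$ along $U\mapsto \exp(\epsilon\Xi)U$. Then
$$\begin{aligned}\partial T_k&=\Xi T_k-T_k\Xi,\\ \partial X_k&=(I-X_kA)\Xi X_k-X_k\Xi(I-AX_k),\\ \partial F_k&=N_k^T\Xi F_k-F_k\Xi N_k.\end{aligned}$$
Call $Z$ a *word* if it is a polynomial of bounded length in the $T_k,X_k,F_k$ and bounded deterministic matrices. The norm of a word has bounded moments. Its derivative has the form $\partial Z=\sum_lZ_l'\,\Xi\,Z_l''$, with boundedly many words $Z_l',Z_l''$.

The Poincaré inequality on $SO(p)$ states that $\operatorname{Var}f\le\frac Cp\,\mathbb E\sup_{\|\Xi\|_F=1}(\partial f)^2$ for smooth $f$ and an absolute constant $C$ (Meckes, 2019, Chapter 5). For deterministic unit vectors $y,z$, it gives
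$$\operatorname{Var}(y^TZz)=O(1/p),\qquad \operatorname{Var}\tau(Z)=O(1/p^2).\tag{4}$$
This proves the variance claims of Theorem 3.

Haar invariance gives $\mathbb E\,\partial Z=0$. Take $\Xi=e_iy^T-ye_i^T$, multiply on the left by $e_i^T/p$, and sum over the standard basis vectors $e_i$. Since $y$ is arbitrary,
$$\sum_l\mathbb E[\tau(Z_l')Z_l'']=\frac1p\sum_l\mathbb E[(Z_l')^TZ_l''].$$
By (4) and the Cauchy–Schwarz inequality,
$$\sum_l\langle Z_l'\rangle\,\mathbb EZ_l''\approx0.\tag{5}$$

### A.2 Means

Apply (5) to $X_k$. Since $\tau(AX_k)=\alpha$ exactly,
$$(1-\alpha)\mathbb EX_k\approx\langle X_k\rangle(I-A\,\mathbb EX_k).$$
We have $\alpha/\|A\|\le\langle X_k\rangle=O(1)$. So $\lambda'=(1-\alpha)/\langle X_k\rangle$ lies between positive constants, and $\mathbb EX_k\approx(A+\lambda'I)^{-1}$.

It follows that $\tau(A(A+\lambda'I)^{-1})\approx\alpha$. By (a) and (b), the derivative of the left side in $\lambda'$ is bounded away from zero on this range, so $\lambda'\approx\lambda$. Therefore
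$$\mathbb EX_k\approx G,\qquad \mathbb EF_k\approx0,\qquad \mathbb EN_k\approx I.\tag{6}$$
The first relation gives $\mathbb E\zeta_{ik}\approx m_i$.

### A.3 Covariances

Let $C$ be a bounded deterministic matrix and $Z=F_jCF_k$. Then
$$\partial Z=N_j^T\Xi Z-F_j\Xi N_jCF_k+F_jCN_k^T\Xi F_k-Z\Xi N_k .$$
By (5) and (6), $\mathbb EZ\approx\langle Z\rangle I$. In particular, $\mathbb E[F_kF_j]\approx\theta I$ with $\theta=\langle F_jF_k\rangle$. Since $\langle Z\rangle=\tau(C\,\mathbb E[F_kF_j])$, we obtain
$$\mathbb E[F_jCF_k]\approx\theta\,\tau(C)\,I.\tag{7}$$

To find $\theta$, let $B=T_jT_k-\tau(T_jT_k)I$. It satisfies $\tau(B)=0$ and $\partial B=\Xi B-B\Xi$. From
$$\partial(F_kB)=N_k^T\Xi F_kB+F_k\Xi(I-N_k)B-F_kB\,\Xi,$$
relations (5) and (6) give $\mathbb E[F_kB]\approx\langle F_kB\rangle I$. Hence $\langle BDF_k\rangle=\tau(D\,\mathbb E[F_kB])\approx0$.

Now take $Z=BN_kN_j^T$, for which
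$$\begin{aligned}\partial Z={}&\Xi Z-B\,\Xi N_kN_j^T-BDN_k^T\,\Xi F_kN_j^T+BDF_k\,\Xi N_kN_j^T\\&-Z\,\Xi F_jD+BN_kF_j\,\Xi N_jD .\end{aligned}$$
Apply (5) and take the normalized trace. The first term contributes $\langle Z\rangle$. The other five contain, respectively, the factors
$$\langle B\rangle,\quad\langle F_kN_j^T\rangle,\quad\langle BDF_k\rangle,\quad\langle F_jD\rangle,\quad\langle N_jD\rangle .$$
Each is $O(1/p)$, by (6), (7), the preceding paragraph and $\tau(D)=0$. Thus $\langle Z\rangle\approx0$, and (3) gives
$$\theta=\langle N_j^TT_jT_kN_k\rangle\approx\tau(T_jT_k)\langle N_kN_j^T\rangle\approx\frac{\rho_{jk}}{\alpha(1-\alpha)}\big(1+\theta\,\tau(D^2)\big).$$
As $1-\gamma\rho_{jk}\ge1-\gamma$ is bounded below,
$$\theta\approx\frac{\rho_{jk}}{\alpha(1-\alpha)(1-\gamma\rho_{jk})}.$$
Finally, (6) and (7) give $\mathbb E[X_j\Sigma X_k]\approx G\Sigma G+\lambda^2\theta\,\tau(G\Sigma G)\,G^2$. Evaluating this quadratic form at $\hat\mu$ completes the proof. ■

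## Appendix B. Attainable Overlaps

This appendix proves Theorem 4. The lower bound rests on finding a subspace that all members are forced to cover more than the average amount.

### B.1 Two Lemmas on Subspaces

For $0\le s<d/p<t\le1$, put
$$w=\frac{d-sp}{t-s},\qquad e=tw.\tag{8}$$
Then $(e,w)$ is the component of $(d,p)$ along $(t,1)$ in the basis $(t,1),(s,1)$. In particular, $0<w<p$, $e\le d$ and $w-e\le p-d$.

The inductions below adapt the reflection functors of Bernstein et al. (1973). Consider the linear map
$$(d,p)\mapsto(d',p')=\big((M-1)d-p,\ Md-p\big).$$
When $Md>p$, it satisfies $d'/p'=\phi^{-2}(d/p)$, where $\phi^{-1}(a)=1-1/(Ma)$ is increasing. So if $(s,t)=(\alpha_j,\alpha_l)$ with $j\ge2$, then $\alpha_{j-2}<d'/p'<\alpha_{l-2}$. By linearity, the numbers (8) for this reduced problem are
$$e'=(M-1)e-w,\qquad w'=Me-w.\tag{9}$$
If $e'$ and $w'$ are integers, so are $e=w'-e'$ and $w$.

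**Lemma 7** *Let $(s,t)=(\alpha_j,\alpha_{j+1})$. Then $e,w$ are integers. For any $d$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_M$ of $\mathbb R^p$, some $w$-dimensional subspace meets each $\mathcal S_k$ in dimension at least $e$.*

**Proof** If $j=0$, then $(e,w)=(d,Md)$, and any $w$-dimensional subspace containing $\sum_k\mathcal S_k$ works.

For $j\ge1$, choose a $p'$-dimensional space $\mathcal K$ of tuples $(z_1,\dots,z_M)\in\prod_k\mathcal S_k$ with $\sum_kz_k=0$. We claim that it has a subspace $\mathcal K'$ of dimension $Me-w$ on which every coordinate map $z\mapsto z_k$ has rank at most $e$.

If $j=1$, then $(e,w)=(p',(M-1)p')$, so $\mathcal K'=\mathcal K$ works. If $j\ge2$, the kernels of the coordinate maps in $\mathcal K$ have dimension at least $p'-d=d'$. By induction, some $w'$-dimensional $\mathcal K'$ meets each kernel in dimension at least $e'$. The claim follows from (9).

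Enlarge the $k$th coordinate image of $\mathcal K'$ to an $e$-dimensional subspace $\mathcal U_k\subseteq\mathcal S_k$. The summation map on $\prod_k\mathcal U_k$ vanishes on $\mathcal K'$, so $\dim\sum_k\mathcal U_k\le w$. Enlarge this sum to dimension $w$. ■

**Lemma 8** *Let $M\ge4$ and $(s,t)=(\alpha_j,\alpha_{j+2})$ with $j$ even. Then $e,w$ are integers. For any linear maps $\psi_1,\dots,\psi_{M-2}:\mathbb R^d\to\mathbb R^{p-d}$, some $e$-dimensional subspace $\mathcal U$ satisfies $\dim\sum_l\psi_l\,\mathcal U\le w-e$.*

**Proof** If $j=0$, then $(e,w)=(d,(M-1)d)$, and $\mathcal U=\mathbb R^d$ works.

Otherwise, choose a $d'$-dimensional space of tuples $(z_1,\dots,z_{M-2})$ with $\sum_l\psi_lz_l=0$. Its coordinate maps take values in a space of dimension $d=p'-d'$. By induction, they send some $e'$-dimensional subspace into a common subspace $\mathcal U$ of dimension $w'-e'=e$. The map $(z_l)\mapsto\sum_l\psi_lz_l$ on $\mathcal U^{M-2}$ therefore has rank at most $(M-2)e-e'=w-e$. ■

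### B.2 Lower Bound

Since $\rho\succeq0$, it suffices to treat weights with $\sum_kc_k=1$. Put $S=\sum_kc_kP_k$. We must show that
$$\tau\big((S-\alpha I)^2\big)\ge(\alpha-s)(t-\alpha).\tag{10}$$
This is trivial if $\alpha\in\mathcal A_M$. Replacing every $P_k$ by $I-P_k$ preserves $\rho$ and $\beta$. We may therefore assume $s=\alpha_j<\alpha<t=\alpha_{j+1}\le1/2$.

It is enough to find $\tilde s\le s$, $\tilde t\ge t$ and a projector $Q$ of rank $w$ with $\operatorname{tr}(QS)\ge e$, where $e,w$ are given by (8) for $(\tilde s,\tilde t)$. Indeed, with $\omega=w/p$, the Cauchy–Schwarz inequality gives
$$\omega(\tilde t-\alpha)\le\tau\big((Q-\omega I)(S-\alpha I)\big)\le\sqrt{\omega(1-\omega)\,\tau\big((S-\alpha I)^2\big)} .$$
Since $\omega/(1-\omega)=(\alpha-\tilde s)/(\tilde t-\alpha)$, the left side of (10) is at least $(\alpha-\tilde s)(\tilde t-\alpha)$, as required.

Let $\mathcal S_k$ be the range of $P_k$, and let $q$ be the number of positive weights.

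*Case 1: no weight is negative.* Take $(\tilde s,\tilde t)=(s,t)$, and let $Q$ project onto the subspace of Lemma 7. Then $\operatorname{tr}(QP_k)\ge e$ for every $k$.

*Case 2: $qt\le1$.* Take $(\tilde s,\tilde t)=(0,1/q)$, so that $(e,w)=(d,qd)$. Let the range of $Q$ contain every $\mathcal S_k$ with $c_k>0$. Then $\operatorname{tr}((I-Q)S)\le0$, so $\operatorname{tr}(QS)\ge d$.

*Case 3: some weight is negative and $qt>1$.* We have $Ms<Mt=1/(1-s)\le2$, so $1/t=M-Ms>M-2$. Hence $q=M-1$, and $t\le1/2$ forces $M\ge4$. Say $c_M<0$. Take $(\tilde s,\tilde t)=(\alpha_i,\alpha_{i+2})$, where $i\in\{j-1,j\}$ is even.

Both sides of (10) are continuous in the design. We may thus assume that each $\mathcal S_k$, $k<M$, is the graph of a linear map $f_k:\mathcal S_M\to\mathcal S_M^\perp$. Lemma 8 gives subspaces $\mathcal U\subseteq\mathcal S_M$ and $\mathcal U'\subseteq\mathcal S_M^\perp$, of dimensions $e$ and $w-e$, with $(f_k-f_1)\mathcal U\subseteq\mathcal U'$ for all $k<M$. Let $Q$ project onto
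$$\{z+f_1z:z\in\mathcal U\}+\mathcal U'.$$
This space has dimension $w$. It contains the graph of each $f_k$ over $\mathcal U$, so $\operatorname{tr}(QP_k)\ge e$ for $k<M$. It contains $\mathcal U'$, so $\operatorname{tr}(QP_M)\le e$. Thus $\operatorname{tr}(QS)\ge e$. ■

### B.3 Construction

Call a number $\xi$ *tight* if $\xi I$ is a sum of $M$ projectors on some nonzero finite-dimensional real space. We first show that $Ma$ is tight for every rational $a\in\mathcal A_M$. This fact goes back to Kruglyak et al. (2002), and we include a proof for completeness.

The integers $0,\dots,M$ are tight, and if $\xi$ is tight then so is $M-\xi$. If $\xi>1$ is tight, then so is $\xi/(\xi-1)$, by the Naimark complement. To see this, write the projectors as $V_kV_k^T$ with orthonormal columns, and let $V=[V_1,\dots,V_M]$. The matrix $(\xi I-V^TV)/(\xi-1)$ has identity diagonal blocks and is $\xi/(\xi-1)$ times a projector. Factor it as $\tilde V^T\tilde V$ with $\tilde V$ of full row rank. The $\tilde V_k\tilde V_k^T$ are the required projectors.

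Composing these two operations sends $Ma$ to $M\phi^2(a)$. So every $M\alpha_j$ is tight, which settles $M\le4$.

For $M\ge5$, take a rational $\vartheta\in(0,1)$ and a positive even $N$ with $N\vartheta$ an integer. For $i\in\mathbb Z/N\mathbb Z$, let $g_i$ be the fractional part of $i\vartheta$, and form the vectors
$$\sqrt{(1+g_i)/2}\;e_i\pm\sqrt{(1-g_i)/2}\;e_{i+1}.$$
For each choice of sign and of the parity of $i$, they are orthonormal. The four resulting projectors sum to a diagonal matrix with entries $2+g_i-g_{i-1}\in\{2+\vartheta,1+\vartheta\}$. A fifth, diagonal projector raises the sum to $(2+\vartheta)I$.

Adding projectors equal to $0$ or $I$ makes all rationals in $[2,M-2]$ tight. Their Naimark complements cover the rationals in $[M\phi^2(2/M),2]$. The iterates of $2/M$ under $\phi^2$ decrease to the smaller root of $Ma(1-a)=1$, which is irrational. Iteration and the symmetry $\xi\mapsto M-\xi$ now prove the claim.

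Given projectors summing to $MaI$, take their direct sum over all permutations of the labels. The result has equal normalized ranks $a$ and equal pairwise traces.

Since $\beta$ is continuous in $\alpha$, we may pass to subsequences and assume that $d/p$ converges. Write its limit as $\alpha=(1-\omega)s+\omega t$, and choose rational points of $\mathcal A_M$ within $\epsilon$ of $s$ and $t$. Fill fractions $1-\omega$ and $\omega$ of $\mathbb R^p$, up to $o(p)$ coordinates, with copies of the two symmetrized systems. Correct each rank to $d$ by adding or removing $O(\epsilon p)+o(p)$ dimensions.

Up to $O(\epsilon)+o(1)$, all overlaps then have a common value $r$, and the spectrum of $\frac1M\sum_kP_k$ has variance $\omega(1-\omega)(t-s)^2=(\alpha-s)(t-\alpha)$. Hence $(1+(M-1)r)/M=\beta+O(\epsilon)+o(1)$. Letting $\epsilon\to0$ slowly completes the proof. ■

## Appendix C. Optimal Weights and Error Analysis

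### C.1 An Inequality for Signed Weights

**Lemma 9** *Let $M\ge2$, $0<\gamma<1$ and $0\le\beta<1$. If a real correlation matrix satisfies $\rho\succeq\beta J$, then $c^TKc\ge1/M^*$ for all real $c$ with $\mathbf 1^Tc=1$.*

**Proof** Let $L_{jk}=1/(1-\gamma\rho_{jk})$, so that $K=\frac{1-\gamma}\gamma(L-J)$. We must show that
$$\ell:=\min_{\mathbf 1^Tc=1}c^TLc\ \ge\ \ell^*:=\frac1{M(1-\gamma)}+\frac{M-1}{M(1-\gamma\rho^*)} .$$
Write $\rho=\beta J+(1-\beta)\rho'$, where $\rho'$ is a correlation matrix. Then
$$1-\gamma\rho_{jk}=(1-\gamma\beta)(1-\gamma'\rho'_{jk}),\qquad \gamma'=\frac{\gamma(1-\beta)}{1-\gamma\beta}\in(0,1).$$
The same substitution takes $\rho^*$ to $-1/(M-1)$, so it suffices to treat $\beta=0$. By continuity for each fixed $c$, we may also assume $\rho\succ0$.

By the Schur product theorem, $L-J=\sum_{l\ge1}\gamma^l\rho^{\circ l}\succ0$. Thus $\ell>1$. For $a\in[0,1]$, the matrix $L_a=L-aJ$ is positive definite and satisfies
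$$\mathbf 1^TL_a^{-1}\mathbf 1=\frac1{\ell-a},\qquad \gamma\,\rho\circ L_a=L_a-(1-a)J-a\gamma\rho .\tag{11}$$

We use two classical inequalities for real $Z\succ0$:
$$(\rho\circ Z)^{-1}\preceq\rho\circ Z^{-1},\qquad Z\circ Z^{-1}\succeq I .$$
The second is Fiedler's inequality. They follow by multiplying the positive semidefinite matrix $\left(\begin{smallmatrix}Z&I\\I&Z^{-1}\end{smallmatrix}\right)$ entrywise by $\left(\begin{smallmatrix}\rho&\rho\\\rho&\rho\end{smallmatrix}\right)$ and by $\left(\begin{smallmatrix}Z^{-1}&I\\I&Z\end{smallmatrix}\right)$, respectively, and taking Schur complements.

Since $L_1=\gamma\,\rho\circ L$, the first inequality gives
$$\frac\gamma{\ell-1}\le\mathbf 1^T(\rho\circ L^{-1})\mathbf 1=\operatorname{tr}(\rho L^{-1})\le\operatorname{tr}(\rho L_a^{-1}).$$
The second, together with (11), gives
$$\begin{aligned}\gamma M&\le\gamma\operatorname{tr}\big(\rho\,(L_a\circ L_a^{-1})\big)=\operatorname{tr}\big(L_a^{-1}(\gamma\,\rho\circ L_a)\big)\\&=M-\frac{1-a}{\ell-a}-a\gamma\operatorname{tr}(\rho L_a^{-1}).\end{aligned}$$
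Combining them,
$$\frac{1-a}{\ell-a}+\frac{a\gamma^2}{\ell-1}\le M(1-\gamma).\tag{12}$$
Choose $a=(M-1)/(M-1+\gamma)$. Then
$$\ell^*-a=\frac{\gamma}{(1-\gamma)(M-1+\gamma)},\qquad \ell^*-1=\frac{\gamma^2}{(1-\gamma)(M-1+\gamma)} .$$
At $\ell=\ell^*$, the two terms on the left of (12) equal $1-\gamma$ and $(M-1)(1-\gamma)$, so equality holds. The left side strictly decreases in $\ell>1$. Hence $\ell\ge\ell^*$. ■

### C.2 Proof of Theorem 5

(i) We first bound $K$ from below. Choose $l=l(M,\delta)$ with $(M-1)(1-\delta/2)^l\le1/2$. Diagonal dominance and the power series of $h$ give
$$\tfrac12I\preceq\rho\circ\Big(\frac{J+\rho}2\Big)^{\circ l}\preceq\sum_{i=1}^{l+1}\rho^{\circ i}\preceq\frac K{(1-\gamma)\gamma^l}.$$
By (a) to (d), $v$ and $\sigma_\infty^2$ lie between positive constants. So $\sigma_\infty^2J+vK$ has a bounded inverse, and by Theorem 3, $\Pi$ is invertible with probability tending to one.

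The error $\varepsilon_{\rm opt}$ is the Bayes error between $\mathcal N(\zeta_0,\Pi)$ and $\mathcal N(\zeta_1,\Pi)$. It is a decreasing, uniformly continuous function of the squared Mahalanobis distance, and this function is the same in every dimension. By Theorem 3, that squared distance is
$$(m_1-m_0)^2\,\mathbf 1^T(\sigma_\infty^2J+vK)^{-1}\mathbf 1+o_P(1)=\frac{(m_1-m_0)^2}{\sigma_\infty^2+v\min_{\mathbf 1^Tc=1}c^TKc}+o_P(1).$$
Theorem 4 and Lemma 9 bound the last fraction by $(m_1-m_0)^2/\sigma^2(M^*)$, which proves (i).

(ii) For the designs of Theorem 4 and $c=\mathbf 1/M$, we have $c^TKc=1/M^*+o(1)$. By Theorem 3, the class-conditional laws of the average are within $o_P(1)$ of $\mathcal N(m_i,\sigma^2(M^*))$ in total variation. The Bayes rule for these two Gaussians is a threshold rule, and it has the stated error. ■

### C.3 Proof of Theorem 6

We have $\varepsilon_c=\Psi(y)$, where $y=(c^T\zeta_0,\,c^T\zeta_1,\,c^T\Pi c)$ and
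$$\Psi(y_0,y_1,y_2)=\pi_0\Phi(y_0/\sqrt{y_2})+\pi_1\Phi(-y_1/\sqrt{y_2}).$$
Let $\bar y=(m_0,m_1,\sigma^2(N_c))$. Theorem 3 and Minkowski's inequality give $\mathbb Ey-\bar y=O(1/p)$ and $\mathbb E\|y-\bar y\|^2=O(1/p)$, uniformly in $M$.

The function $\Psi$ is bounded, and its first and second derivatives are bounded on $\{y_2\ge\sigma_\infty^2/2\}$. Its first-order Taylor remainder at $\bar y$ is therefore $O(\|y-\bar y\|^2)$ everywhere. Taking expectations proves the error formula. The bound $N_c\le M^*$ follows from Theorem 4 and Lemma 9. The bound on $M^*$ holds because $h$ increases and $\rho^*\ge-1/(M-1)$.

For the last claim, fix $M_0\ge\kappa^{-2}$, so that Theorem 4 supplies an asymptotic simplex of size $M_0$. Use $\lfloor M/M_0\rfloor$ independently rotated copies of it, and draw the remaining members independently.

For independently rotated members, $\mathbb E\rho_{jk}=0$, and $\mathbb E\rho_{jk}^2=O(p^{-2})$ by (4). Since $|h(r)-(1-\gamma)r|\le r^2$ on $[-1,1]$, we get $\mathbb EK_{jk}=O(p^{-2})$. With equal weights,
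$$M\,\mathbb E[c^TKc]=\frac{\gamma M_0}{M_0-1+\gamma}+o(1).$$
Some realization of the design does at least as well as this mean. Letting $M_0\to\infty$ slowly completes the proof. ■
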